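\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=\textnormal{(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}
\newtheorem*{theoremC}{Theorem C}
\newtheorem*{theoremD}{Theorem D}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hX}{\widehat X_s}
\newcommand{\ov}{\overline}
\newcommand{\wt}{\widetilde}
\newcommand{\dd}{\,\mathrm{d}}
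\newcommand{\sgn}{\operatorname{sgn}}

\title{\textbf{Periodic Singular Trajectories of Homogeneous Single-Input Control Systems: Hyperbolicity and a Sharp Count}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The singular trajectories of a single-input system in \(\R^3\) with homogeneous
cubic drift and constant control direction project to a flow on the part of
the sphere where the singular feedback is defined. We prove that every periodic
orbit of this flow is abnormal and hyperbolic, that there are at most eight of
them, and that eight occur. The multiplier of such an orbit is the inverse
square of the radial expansion over one period. This removes the regularity and
hyperbolicity hypotheses from the Darboux structure theorem of Bonnard and
Mendico, and replaces their bound of twelve periodic components by the optimal
one. For a drift of any degree \(d\ge3\), the maximal number of periodic
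abnormal orbits which do not encircle the control axis is exactly
\(2\lfloor d^2/2\rfloor\), and there are at most \(2(d-3)\) others. For a
generic cubic drift, every smooth cost on a compact invariant set of the flow
has a smooth critical subsolution, and the Aubry and Mather sets coincide.
Finally, for cubic drift and a homogeneous control bound, no periodic abnormal
orbit minimizes the radial exponent among admissible trajectories. This answers
a question of the same authors.

\vspace{0.5em}
\noindent\textbf{Keywords.} Singular trajectories; abnormal extremals;
algebraic limit cycles; homogeneous control systems; Aubry--Mather theory.

\vspace{0.25em}
\noindent\textbf{MSC 2020.} 49K15, 34C07, 34C05, 93C10, 49L25, 14P25.
\end{abstract}

% =================================================================
\section{Introduction}\label{sec:intro}
% =================================================================

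This paper is concerned with the singular trajectories of
\begin{equation}\label{eq:system}
\dot v=H(v)+u\,b,\qquad v\in\R^3,
\end{equation}
where \(b\neq0\) is a constant vector and \(H\) is a homogeneous polynomial
vector field of degree \(d\ge3\). Our main interest is the cubic case. The
quadratic analogue contains the Euler equation with one torque \cite{BMR}. In
dimension three the singular control is a rational function of the state, and
the abnormal arcs fill an algebraic cone \cite{BK93,BC03}. By homogeneity, the
singular dynamics can be studied on the unit sphere.

Bonnard and Mendico \cite{BM} have built an Aubry--Mather theory on this
spherical dynamics for \(d=3\). Their first main theorem shows that the quintic
defining the abnormal cone is a Darboux polynomial, and expresses the multiplier
of a regular periodic abnormal orbit as the exponential of an integral of the
cofactor. The orbit is a hyperbolic limit cycle provided that this integral does
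not vanish. When the quintic is nonsingular, Harnack's inequality bounds by
twelve the number of components on which the feedback is defined, hence the
number of periodic ones. Existence rests on a floating-point example, and
periodic orbits outside the abnormal cone are not considered. Their structure
theorem for the Aubry set assumes that a critical subsolution exists.

Our purpose is to determine all the periodic orbits in the cubic case, with no
hypothesis on \(H\). Both the multiplier and the radial growth of a periodic
abnormal orbit turn out to be given by one action integral \(\oint p\dd\theta\).
For cubic drift the map to the \((\theta,p)\)-cylinder is injective on the
curves of interest, because a cubic polynomial has at most one local minimum and
one local maximum. The action is then an enclosed area, and cannot vanish. The
count comes from the collinear set \(\{H\parallel b\}\), which every periodic
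abnormal orbit must meet twice unless it encircles the axis \(\R b\).

Several ingredients have earlier sources. Treating the coordinate along \(b\)
as a control is the Goh transformation \cite{BC03}. The role of the collinear
set, where planar abnormal geodesics have cusps, was brought out for Zermelo
problems in \cite{BCGW,BRW}. Green's formula as a means of proving that
algebraic ovals are hyperbolic limit cycles is familiar from Christopher's
construction of planar fields with prescribed cycles \cite{Chr01}. Our examples
use the classical method of small perturbation of singular real curves
\cite{Wilson}. The passage from the absence of cycles to a Lyapunov function is
due to Meyer and Conley \cite{Meyer,Conley}. Smooth subsolutions for Tonelli
Hamiltonians with hyperbolic Aubry set were obtained by Bernard \cite{Bernard07}.

\subsection*{Main results}

We keep the notation of \cite{BM}. With \(A=[b,H]\), put
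\[
D=\det(b,A,[A,b]),\qquad D'=\det(b,A,[A,H]),\qquad D''=\det(b,A,H),
\]
and introduce the additional polynomial
\[
E=\det(b,v,A).
\]
On \(\{D\ne0\}\) the singular control is \(u_s=-D'/D\) and the singular field is
\(X_s=H+u_sb\). We also use \(Z_s=DH-D'b\). On \(\Sph^2\), the tangential parts
of \(X_s\) and \(Z_s\) are \(\hX\) and \(Y_s\), with times \(\tau\) and
\(\sigma\), and their radial parts are \(\rho=\langle X_s,v\rangle\) and
\(\kappa=\langle Z_s,v\rangle\). The abnormal locus is
\(\Sigma_S=\{D''=0\}\cap\Sph^2\), and a point of it is \emph{regular} if
\(\nabla D''\ne0\) there. Periodic orbits are always understood to be
nonconstant. A \emph{periodic abnormal component} is a periodic orbit
\(\Gamma\subset\Sigma_S\) of \(\hX\); in particular \(D\ne0\) on it. Its period
is \(T_\Gamma\), and \(\ov\rho_\Gamma\) is the mean of \(\rho\) over one period.

\begin{theoremA}[Cubic drift, Theorems \ref{thm:multiplier}, \ref{thm:cubic}, \ref{thm:count} and Proposition \ref{prop:eight}]
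Let \(H\) be any homogeneous cubic vector field.
\begin{enumerate}
\item Every periodic orbit \(\Gamma\subset\Sigma_S\) of \(Y_s\) is a regular
component of \(\Sigma_S\) and a hyperbolic limit cycle. Its multiplier is
\(\exp(-2\int_\Gamma\kappa\dd\sigma)\).
\item Every periodic orbit \(\Gamma\) of \(\hX\) is contained in \(\Sigma_S\).
Its multiplier is \(\exp(-2\ov\rho_\Gamma T_\Gamma)\), and \(\ov\rho_\Gamma\) is
nonzero and has the sign of \(DE\), which is constant on \(\Gamma\).
\item The field \(\hX\) has at most eight periodic orbits. It has exactly eight
for a nonempty open set of cubic fields \(H\).
\end{enumerate}
\end{theoremA}

Together with \cite[Proposition 2.12]{BM}, this leaves two possibilities. If
\(DE>0\) on \(\Gamma\), then \(\Gamma\) attracts and the trajectories of \(X_s\)
above it blow up in finite time. If \(DE<0\), then \(\Gamma\) repels and these
trajectories tend to the origin. The third case in \cite{BM}, a cone foliated
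by closed trajectories, never occurs. The restriction to cubic fields matters:
periodic orbits outside \(\Sigma_S\) appear in degree four, and nonhyperbolic
abnormal ones in degree five (Examples \ref{ex:four} and \ref{ex:five}).

We call a closed curve of \(\Sph^2\setminus\R b\) \emph{encircling} if it is not
contractible in \(\Sph^2\setminus\R b\).

\begin{theoremB}[Arbitrary degree, Theorems \ref{thm:multiplier}, \ref{thm:count} and Propositions \ref{prop:eight}, \ref{prop:sharp}]
Let \(d\ge3\). The multiplier of a periodic abnormal component is
\(\exp(-(d-1)\ov\rho_\Gamma T_\Gamma)\). At most \(2\lfloor d^2/2\rfloor\) of
these components are contractible, and at most \(2(d-3)\) are encircling. The
first bound is attained for every \(d\), and the second for every odd \(d\).
For \(d=4\) the maximal total number is sixteen.
\end{theoremB}

For comparison, Harnack's inequality gives \(4d^2-10d+6\), and the true maximum
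is \(d^2+O(d)\). The next result concerns the singular Aubry--Mather structures
of \cite{BM}, whose definition is recalled in Section \ref{sec:AM}.

\begin{theoremC}[Aubry--Mather structures, Theorem \ref{thm:AM} and Proposition \ref{prop:generic}]
Let \(d=3\) and let \(K\subset\Sph^2\cap\{D\ne0\}\) be nonempty, compact and
invariant under \(\hX\). For every continuous cost, the Mather set is a union of
equilibria and of at most eight periodic abnormal components. If \(H\) lies
outside a proper algebraic subset of the space of cubic fields, then, for every
such \(K\) and every smooth cost, there is a smooth critical subsolution which
is strict outside the Mather set, and the Aubry set equals the Mather set.
\end{theoremC}

In \cite[Section 6]{BM} it is asked whether an abnormal component can minimize
the radial exponent among all admissible trajectories, and a formal argument
suggests that this requires \(\ov\rho_\Gamma=0\).

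\begin{theoremD}[The full control problem, Theorem \ref{thm:full} and Example \ref{ex:five}]
Impose \(|u|\le\eta|v|^d\) with \(\eta>0\), and let \(\Gamma\) be a periodic
abnormal component whose control satisfies this bound. If \(d=3\), every
neighbourhood of \(\Gamma\) contains a closed admissible trajectory of the
spherical system with mean radial exponent less than \(\ov\rho_\Gamma\). For
\(d>3\) the same holds if \(\Gamma\) is contractible and \(\ov\rho_\Gamma\ne0\).
In degree five there are optimal encircling components with any prescribed
value of \(\ov\rho_\Gamma\).
\end{theoremD}

\subsection*{Organization}

Section \ref{sec:reduction} writes the singular field in cylindrical coordinates
and computes the multiplier. Section \ref{sec:periodic} proves hyperbolicity and
the upper bounds. Section \ref{sec:AM} treats Aubry--Mather structures and the
full control problem. The constructions showing sharpness are in Section
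\ref{sec:examples}, and Section \ref{sec:perspectives} lists what remains open.

% =================================================================
\section{The singular reduction in cylindrical coordinates}\label{sec:reduction}
% =================================================================

\subsection{The reduced field and its Darboux structure}

The bracket convention is \([F,G]=DG\,F-DF\,G\), and we write \(n=d-1\).
Multiplying \(b\) by a positive constant does not change \(X_s\), and multiplies
\(D,D'',E,Z_s\) by positive constants. After a rotation we may therefore take
\(b=(0,0,1)\). Write \(v=(q,z)\), \(q=(x,y)\), \(q^\perp=(-y,x)\), and let
\(h=(P,Q)\) be the first two components of \(H\). If \(\wedge\) denotes the
determinant in the plane, then
\begin{equation}\label{eq:wedge}
D=h_{zz}\wedge h_z,\qquad D''=h_z\wedge h,\qquad E=q\wedge h_z .
\end{equation}
These are forms of degrees \(2d-3\), \(2d-1\) and \(d\). Thus \(D\) and \(D''\)
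are odd, and so is \(E\) when \(d=3\). Since \(Z_s\) is a homogeneous polynomial
field, the antipodal map sends periodic orbits to periodic orbits. On the axis
\(q=0\) the vectors \(h_z\) and \(h_{zz}\) are parallel. Hence \(D(\pm b)=0\),
and the poles \(\pm b\) are equilibria of \(Y_s\).

Off the axis we put
\[
v=R(\cos\theta,\sin\theta,\zeta),\qquad \varrho=\log R,\qquad
h=R^{n}\bigl(f(\theta,\zeta)\,q+g(\theta,\zeta)\,q^\perp\bigr),
\]
and identify \(\Sph^2\setminus\{\pm b\}\) with the cylinder
\(\cC=(\R/2\pi\mathbb Z)\times\R\) of the variables \((\theta,\zeta)\). The lines
\(\theta=\mathrm{const}\) are called meridians. The antipodal map is
\((\theta,\zeta)\mapsto(\theta+\pi,-\zeta)\). The functions \(f,g\) are
polynomials in \(\zeta\) of degree at most \(d\). In formulas written on \(\cC\)
the forms \eqref{eq:wedge} are evaluated at \(R=1\), and \(D''\) is then denoted
by \(S\):
\[
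D=g_\zeta f_{\zeta\zeta}-f_\zeta g_{\zeta\zeta},\qquad
S=f_\zeta g-g_\zeta f,\qquad E=g_\zeta .
\]
Points and orbits on which \(S\ne0\) are called \emph{normal}.

\begin{proposition}\label{prop:V}
One has \(Z_s=R^{3d-4}(Df\,\partial_\varrho+V)\), where
\begin{equation}\label{eq:V}
V=(ES_\zeta-E_\zeta S)\,\partial_\theta+(E_\theta S-ES_\theta-nf_\zeta S)\,\partial_\zeta .
\end{equation}
Equivalently,
\begin{equation}\label{eq:V2}
V=Dg\,\partial_\theta+(EB+gB_1)\,\partial_\zeta,
\end{equation}
with \(B=g_\zeta f_\theta-f_\zeta g_\theta+nff_\zeta\) and
\(B_1=f_\zeta g_{\zeta\theta}-g_\zeta f_{\zeta\theta}-nf_\zeta^2\). In
particular, on \(\cC\), the fields \(Y_s\) and \(\hX\) are positive multiples of
\(V\) and \(V/D\) respectively.
\end{proposition}

\begin{proof}
Where \(D\ne0\), homogeneity gives \(X_s=R^n\wt X\), with
\(\wt X=f\partial_\varrho+g\partial_\theta+j\partial_\zeta\) and \(j\) a function
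on \(\cC\). The definition of \(u_s\) amounts to
\(\det(b,A,[A,X_s])=D'+u_sD=0\). The one-form \(\det(b,A,\cdot)\) equals
\(R^d\omega\), where \(\omega=f_\zeta\dd\theta-g_\zeta\dd\varrho\). Modulo
\(\partial_\zeta\), the field \(A\) equals \(R^{n-1}\wt A\), where
\(\wt A=f_\zeta\partial_\varrho+g_\zeta\partial_\theta\). Since \(\omega\)
annihilates \(\wt A\), \(\partial_\zeta\) and \([X_s,\partial_\zeta]\), the
condition reads \(\omega([X_s,\wt A])=0\), that is,
\[
\omega([\wt X,\wt A])=nf_\zeta\,\omega(\wt X)=nf_\zeta S .
\]
The \(\varrho\)- and \(\theta\)-components of \([\wt X,\wt A]\) are
\(gf_{\zeta\theta}+jf_{\zeta\zeta}-g_\zeta f_\theta\) and
\(gg_{\zeta\theta}+jg_{\zeta\zeta}-g_\zeta g_\theta\). Therefore
\[
Dj=g_\zeta(g_\zeta f_\theta-f_\zeta g_\theta)
+g(f_\zeta g_{\zeta\theta}-g_\zeta f_{\zeta\theta})-nf_\zeta S=EB+gB_1 .
\]
The first two terms of the middle expression add up to \(E_\theta S-ES_\theta\).
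Also \(ES_\zeta-E_\zeta S=Dg\), because
\(S_\zeta=f_{\zeta\zeta}g-g_{\zeta\zeta}f\). This proves the formulas where
\(D\ne0\). They are continuous in \(H\) and in the point, and the pairs for
which \(D\ne0\) are dense, so they hold everywhere.
\end{proof}

Unless otherwise stated, a prime denotes the derivative along \(V/D\); thus
\(\theta'=g\). We set \(J=E_\theta S_\zeta-E_\zeta S_\theta\) and, on
\(\{E\ne0\}\),
\[
p=\frac{f_\zeta}{g_\zeta}=\frac{\langle q,h_z\rangle}{q\wedge h_z}.
\]
The function \(p\) is even under the antipodal map, and
\begin{equation}\label{eq:p}
p_\zeta=D/E^2,\qquad S/E=pg-f .
\end{equation}

\begin{corollary}\label{cor:darboux}
On \(\cC\),
\begin{equation}\label{eq:darboux}
V(S)=(J-nf_\zeta S_\zeta)\,S,\qquad V(E)=JE-nf_\zeta E_\zeta S .
\end{equation}
On \(\{E\ne0\}\),
\begin{equation}\label{eq:action}
V(S/E)=-n\,p\,V(\theta)\,S/E .
\end{equation}
On \(\{DS\ne0\}\), the function \(\psi=E/S\) satisfies
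\begin{equation}\label{eq:psi}
\psi'=n(1+f\psi).
\end{equation}
\end{corollary}

\begin{proof}
Expanding \eqref{eq:V} gives \eqref{eq:darboux}. It follows that
\[
SV(E)-EV(S)=nf_\zeta S\,(ES_\zeta-E_\zeta S)=nf_\zeta S\,Dg .
\]
Division by \(-E^2\) yields \eqref{eq:action}. Division by \(DS^2\), together
with \(f_\zeta g=S+Ef\), yields \eqref{eq:psi}.
\end{proof}

\begin{remark}
The first identity in \eqref{eq:darboux} is the Darboux property of
\cite[Theorem 2.3]{BM}; it shows that \(\Sigma_S\) and its complement are
invariant. In \(\R^3\), identity \eqref{eq:psi} reads
\(\cL_{X_s}(E/D'')=d-1\). This is the virial law associated with the dilations.
\end{remark}

\subsection{Action, multiplier and turning points}

The \emph{action} of an oriented, piecewise \(C^1\) closed curve
\(\gamma\subset\{E\ne0\}\) is
\[
I(\gamma)=\oint_\gamma p\dd\theta .
\]

\begin{theorem}[Characteristic multiplier]\label{thm:multiplier}
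The periodic orbits of \(Y_s\) contained in \(\Sigma_S\) are exactly the
connected components \(\Gamma\) of \(\Sigma_S\) which consist of regular points
and on which \(E\ne0\). If \(\Gamma\) is oriented by \(Y_s\), then
\(\int_\Gamma\kappa\dd\sigma=I(\Gamma)\), and the multiplier of \(\Gamma\) is
\(e^{-nI(\Gamma)}\). If \(D\ne0\) on \(\Gamma\) and \(\Gamma\) is oriented by
\(\hX\), then \(\ov\rho_\Gamma T_\Gamma=I(\Gamma)\), and the multiplier for
\(\hX\) is \(e^{-nI(\Gamma)}\).
\end{theorem}

\begin{proof}
The poles are equilibria at which \(E=0\), so we may work in \(\cC\). On
\(\{S=0\}\), formula \eqref{eq:V} becomes
\begin{equation}\label{eq:onSigma}
V=E\,(S_\zeta\partial_\theta-S_\theta\partial_\zeta).
\end{equation}
On a periodic orbit we therefore have \(E\ne0\) and \(dS\ne0\), and the orbit is
open and closed in \(\Sigma_S\). Conversely, a regular component on which
\(E\ne0\) is an invariant circle without equilibria.

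By \eqref{eq:p}, \(f=pg\) on \(\Gamma\). Hence \(Z_s(\varrho)=p\,Z_s(\theta)\)
above \(\Gamma\). On the sphere \(\kappa=Z_s(\log|v|)\), and
\(\log|v|-\varrho=\frac12\log(1+\zeta^2)\) is a function on \(\cC\). Integration
over a period gives \(\int_\Gamma\kappa\dd\sigma=I(\Gamma)\). The function
\(S/E\) is a coordinate on any short transversal to \(\Gamma\). By
\eqref{eq:action}, the return map multiplies it by \(\exp(-n\int p\dd\theta)\),
the integral being taken along the returning orbit. This factor tends to
\(e^{-nI(\Gamma)}\) as the initial point tends to \(\Gamma\). The same argument
applies to \(X_s\) and \(\hX\).
\end{proof}

\begin{remark}
For the numerical example in \cite[Section 5]{BM}, the reported values are
\(\ov\rho_\Gamma=-7.2146\cdot10^{-3}\) and \(T_\Gamma=8.598417\). They give
\(-2\ov\rho_\Gamma T_\Gamma\approx0.12407\), in agreement with the value
\(0.12406809\) found there for the logarithm of the multiplier.
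\end{remark}

On a contractible periodic orbit, \(\theta\) lifts to a nonconstant real
function. We choose points \(w_+\) and \(w_-\) where this lift is maximal and
minimal, and call them the \emph{turning points}.

\begin{lemma}\label{lem:turning}
At the turning points of a contractible periodic abnormal component,
\[
h(w_\pm)=0,\qquad \pm E\zeta'(w_\pm)<0 .
\]
The Jacobian of \((f,g)\) is nonzero at these two points, with opposite signs.
\end{lemma}

\begin{proof}
At \(w_\pm\) we have \(g=\theta'=0\), hence \(f=pg=0\). The velocity does not
vanish, so \(\zeta'\ne0\). Thus \(\theta''=E\zeta'\) is nonzero, negative at a
maximum and positive at a minimum. Where \(f=g=0\), the Jacobian
\(f_\theta g_\zeta-f_\zeta g_\theta\) equals \(-S_\theta\), which is
\(D\zeta'/E\) by \eqref{eq:onSigma}. Both \(D\) and \(E\) have constant sign on
the component.
\end{proof}

% =================================================================
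\section{Periodic orbits: hyperbolicity and number}\label{sec:periodic}
% =================================================================

\subsection{The action as an area}

In this subsection \(d=3\). Consider the map
\[
\Psi:\{E\ne0\}\to\cC,\qquad \Psi(\theta,\zeta)=(\theta,p(\theta,\zeta)).
\]

\begin{lemma}\label{lem:injective}
The map \(\Psi\) is injective on each of the sets \(\{DE>0\}\) and \(\{DE<0\}\).
If two distinct points of \(\Sigma_S\) have the same image, their common
meridian is contained in \(\Sigma_S\).
\end{lemma}

\begin{proof}
Suppose that \(w_i=(\theta_0,\zeta_i)\), \(i=1,2\), are distinct and have image
\((\theta_0,p_0)\). The polynomial
\(F(\zeta)=f(\theta_0,\zeta)-p_0\,g(\theta_0,\zeta)\) has degree at most three,
and
\[
F(\zeta_i)=-\frac SE(w_i),\qquad F_\zeta(\zeta_i)=0,\qquad
F_{\zeta\zeta}(\zeta_i)=\frac DE(w_i).
\]
Thus \(F_\zeta=a(\zeta-\zeta_1)(\zeta-\zeta_2)\) for some \(a\in\R\), and
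\(F_{\zeta\zeta}(\zeta_1)=-F_{\zeta\zeta}(\zeta_2)\). This proves the first
claim. If \(S(w_1)=S(w_2)=0\), then \(F\) has two double roots and vanishes
identically. Hence \(f=p_0g\) and \(S=0\) on the meridian.
\end{proof}

\begin{proposition}\label{prop:area}
Let \(\gamma\subset\{E\ne0\}\) be a piecewise \(C^1\) Jordan curve. Assume
either that \(D\ne0\) on \(\gamma\), or that \(\gamma\) is a periodic orbit of
\(Y_s\) contained in \(\Sigma_S\). Then \(\gamma\) is contractible,
\(\Psi(\gamma)\) is a Jordan curve, and \(|I(\gamma)|\) is the area enclosed by
\(\Psi(\gamma)\). In particular \(I(\gamma)\ne0\).
\end{proposition}

\begin{proof}
Since \(E\) is odd and has constant sign on \(\gamma\), the curves \(\gamma\)
and \(-\gamma\) are disjoint. We claim that \(\Psi\) is injective on their
union. In the first case this follows from Lemma \ref{lem:injective}, because
\(DE\) is even. In the second case \(\gamma\) and \(-\gamma\) are components of
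\(\Sigma_S\) which are compact in \(\cC\). No meridian meeting them is then
contained in \(\Sigma_S\), and the lemma applies again.

So \(\Psi(\gamma)\) and \(\Psi(-\gamma)\) are disjoint Jordan curves. Since
\(p\) is even, the second is the translate of the first by \(\pi\) in the
variable \(\theta\). In particular \(p\) has the same maximum and the same
minimum on both. Suppose that \(\gamma\) is encircling. Then so is
\(\Psi(\gamma)\), because \(\Psi\) preserves \(\theta\), and \(\Psi(\gamma)\)
separates the two ends of the cylinder. A highest point of \(\Psi(-\gamma)\) is
joined to the upper end by a vertical ray avoiding \(\Psi(\gamma)\), and a
lowest point is joined to the lower end in the same way. This contradicts the
connectedness of \(\Psi(-\gamma)\).

Hence \(\gamma\) is contractible, and \(\Psi(\gamma)\) lifts to a rectifiable
Jordan curve in the plane. Green's formula gives the last assertion.
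\end{proof}

\begin{theorem}\label{thm:cubic}
Let \(d=3\).
\begin{enumerate}
\item Every periodic orbit of \(Y_s\) contained in \(\Sigma_S\) is contractible
and hyperbolic.
\item Every periodic orbit \(\Gamma\) of \(\hX\) is contained in \(\Sigma_S\),
and \(\ov\rho_\Gamma T_\Gamma\) equals \(\sgn(DE|_\Gamma)\) times the area
enclosed by \(\Psi(\Gamma)\).
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion (i) follows from Theorem \ref{thm:multiplier} and Proposition
\ref{prop:area}.

Suppose that \(\Gamma\) is a periodic orbit of \(\hX\) not contained in
\(\Sigma_S\). By invariance \(S\ne0\) on \(\Gamma\). By \eqref{eq:psi}, the
periodic function \(\psi\) has positive derivative at each of its zeros, so it
has no zero. Thus \(E\ne0\) on \(\Gamma\), and \eqref{eq:action} gives
\[
nI(\Gamma)=\oint_\Gamma\dd\log|\psi|=0,
\]
contrary to Proposition \ref{prop:area}.

It remains to find the sign of \(I(\Gamma)\) for the orientation given by
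\(\hX\). At the turning point \(w_+\) we have \(p'=(D/E^2)\zeta'\), which has
the sign of \(-DE\) by Lemma \ref{lem:turning}. If \(DE>0\), the curve
\(\Psi(\Gamma)\) therefore descends at a rightmost point. It is traversed
clockwise in the \((\theta,p)\)-plane, and \(I(\Gamma)>0\). If \(DE<0\), the
orientation is counterclockwise and \(I(\Gamma)<0\).
\end{proof}

\subsection{The number of periodic abnormal components}

The degree \(d\ge3\) is now arbitrary, and \(\Sigma_S\) may be singular.

\begin{theorem}\label{thm:count}
There are at most \(2\lfloor d^2/2\rfloor\) contractible periodic abnormal
components and at most \(2(d-3)\) encircling ones. The total number is at most
eight for \(d=3\) and at most sixteen for \(d=4\).
\end{theorem}

\begin{proof}
Since \(D\) is odd, a periodic abnormal component is disjoint from its antipode.
Both kinds of components therefore come in pairs.

\emph{Contractible components.} By Lemma \ref{lem:turning}, each of them
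contains two zeros of \(h\) at which the projective curves \(P=0\) and \(Q=0\)
are smooth and transverse. These are isolated intersection points in
\(\mathbb{CP}^2\). By B\'ezout's theorem, applied after removing any common
factor of \(P\) and \(Q\), there are at most \(d^2\) such points. They give at
most \(2d^2\) points of \(\Sph^2\). So the number of contractible components is
at most \(d^2\), and it is even.

\emph{Encircling components.} Assume that there is one. It meets every meridian
and is a component of \(\Sigma_S\), so no meridian lies in \(\Sigma_S\). For
each \(\theta\), the polynomial \(S(\theta,\cdot)\) is thus nonzero. Its degree
is at most \(2d-2\), since the leading terms of \(f_\zeta g\) and \(g_\zeta f\)
cancel. In particular the number of encircling components is finite, say \(2r\).

We claim that \(S(\theta,\cdot)\) has at least \(2r+1\) real roots of odd
multiplicity. Each encircling component is regular, so \(S\) has opposite signs
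on its two sides, and the meridian passes from one side to the other at some
point. This gives \(2r\) roots. The encircling components are ordered from one
pole to the other, and the antipodal map reverses this order. It exchanges the
two middle components and preserves the open annulus between them. As \(S\) is
odd, it has opposite signs on the two inner collars of this annulus. The
meridian contains a segment crossing the annulus, and this gives one more root.

Next we show that \(h\) vanishes somewhere on \(\Sph^2\). Let \(\Gamma\) be an
encircling component, and assume that \(h\ne0\) on \(\Gamma\). Since \(f=pg\),
we have \(g\ne0\) on \(\Gamma\), so \(h\) is nowhere parallel to \(q\) there.
Consequently
\begin{equation}\label{eq:winding}
\text{the winding number of \(h\) along \(\Gamma\) is \(\pm1\),}
\end{equation}
and \(h\) has a zero in each of the discs bounded by \(\Gamma\).

If \(h\) vanishes at \((\theta_0,\zeta_0)\in\cC\), then \(S=S_\zeta=0\) there.
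Either \(\zeta_0\) is one of the \(2r+1\) roots above, with multiplicity at
least three, or it is a further root of multiplicity at least two. Hence
\(2r+3\le2d-2\). If \(h\) vanishes at a pole, then \(f\) and \(g\) have degree
at most \(d-1\) in \(\zeta\), and \(2r+1\le2d-4\). In both cases \(r\le d-3\).

\emph{Degree four.} We must exclude the coexistence of sixteen contractible
components with an encircling component \(\Gamma\). In that situation the
turning points give sixteen isolated points of \(\{P=Q=0\}\) in
\(\mathbb{CP}^2\). So \(P\) and \(Q\) are coprime and \(h\) has no other zero.
Each contractible component lies on one side of \(\Gamma\), and its two turning
points have opposite indices by Lemma \ref{lem:turning}. The winding number of
\(h\) along \(\Gamma\) is then zero, contrary to \eqref{eq:winding}.
\end{proof}

% =================================================================
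\section{Aubry--Mather structures and the full control problem}\label{sec:AM}
% =================================================================

Let \(K\subset\Sph^2\cap\{D\ne0\}\) be nonempty, compact and invariant under the
flow \(\Phi_\tau\) of \(\hX\), and let \(\ell\in C(K)\). We recall
\cite[Definition 3.5]{BM}. The critical value \(c\) is the minimum of
\(\int\ell\dd\mu\) over invariant probability measures on \(K\). The Mather set
\(\wt{\mathcal M}_s\) is the closure of the union of the supports of the
minimizers. A critical subsolution is a function \(\chi\in C^1(\Sph^2)\) such
that \(\ell-c-d\chi(\hX)\ge0\) on \(K\), and its contact set is the subset of
\(K\) where equality holds. If a critical subsolution exists, the Aubry set
\(\wt{\mathcal A}_s\) is the intersection of all the contact sets, and it
contains \(\wt{\mathcal M}_s\) \cite[Theorem 3.8]{BM}.

\subsection{Absence of heteroclinic cycles}

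In this subsection and the next one \(d=3\). We call an equilibrium of \(\hX\)
\emph{simple} if it is hyperbolic and is not a singular point of \(\Sigma_S\).

\begin{proposition}\label{prop:nocycle}
The field \(\hX\) has no heteroclinic cycle or homoclinic loop whose vertices
are simple saddles.
\end{proposition}

\begin{proof}
Suppose that there is one. Passing to a subcycle, we may assume that its
vertices are distinct. It is then a piecewise \(C^1\) Jordan curve
\(\gamma\subset\{D\ne0\}\). By \eqref{eq:psi}, \(\psi\ne0\) at a normal
equilibrium, and along a normal orbit \(\psi\) can change sign only from
negative to positive.

If all the vertices are normal, so are all the edges, and \(\psi\) is continuous
on \(\gamma\). It has no zero, because \(\gamma\) is closed. By
\eqref{eq:action}, \(nI(\gamma)=\oint_\gamma\dd\log|\psi|=0\), contrary to
Proposition \ref{prop:area}.

Now let \(w\) be a vertex in \(\Sigma_S\). It is a regular point, so
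\eqref{eq:onSigma} shows that \(E(w)=0\) and that the eigenvalue of \(V/D\)
along \(\Sigma_S\) is \(\alpha=J(w)/D(w)\). Hyperbolicity gives \(J(w)\ne0\), so
\((E,S)\) are local coordinates at \(w\). Since \(D=-f_\zeta E_\zeta\) at \(w\),
\eqref{eq:darboux} shows that the linearization of \(V/D\) in these coordinates
is
\[
\begin{pmatrix}\alpha&n\\0&\beta\end{pmatrix}
\]
for some \(\beta\), and \(\alpha\beta<0\) because \(w\) is a saddle. One of the
two invariant curves through \(w\) is \(\Sigma_S\). The other is tangent to
\((n,\beta-\alpha)\), and along it \(\psi\) tends to \(n/(\beta-\alpha)\), which
has the sign of \(\beta\). Thus exactly one of the two edges at \(w\) is normal.
Near \(w\) we have \(\psi>0\) on it if it is outgoing, and \(\psi<0\) if it is
incoming.

Consider a maximal chain of consecutive normal edges joined at normal vertices.
It starts and ends at vertices in \(\Sigma_S\). Along this chain \(\psi\) passes
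from positive to negative values, which is impossible.
\end{proof}

\begin{proposition}\label{prop:generic}
For \(H\) outside a proper algebraic subset of the space of cubic fields, all
the equilibria of \(\hX\) are simple.
\end{proposition}

\begin{proof}
At each \(w\in\cC\), the linear map from \(H\) to the \(2\)-jet of \((f,g)\) is
onto. Indeed, we may take \(h=M_1q+M_2q^\perp\) with \(M_1,M_2\) quadratic
forms, and a quadratic form can have any prescribed \(2\)-jet along \(\{R=1\}\)
at \(w\). By \eqref{eq:V2}, the equilibria in \(\{D\ne0\}\) are given by
\(g=EB=0\).

If \(g=E=0\), then \(D=-f_\zeta g_{\zeta\zeta}\), the linearization of \(V/D\)
is triangular with eigenvalues \(g_\theta\) and \(g_\theta-nf\), and
\(J=Dg_\theta\). The equilibrium is simple unless \(g_\theta(g_\theta-nf)=0\).

If \(E\ne0\) and \(g=B=0\), then \(S=-Ef\) and \(E(B_\zeta+B_1)=D(nf-g_\theta)\).
The linearization of \(V/D\) thus has trace \(nf\) and determinant
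\(E(g_\theta B_\zeta-g_\zeta B_\theta)/D\). The equilibrium is simple unless
\(f=0\) or this determinant vanishes. The equation \(B=0\) determines
\(f_\theta\), and the determinant is affine in \(f_{\theta\theta}\) with
coefficient \(-E^3/D\ne0\).

In each case a nonsimple equilibrium imposes three independent conditions on the
\(2\)-jet. The corresponding pairs \((w,H)\) form a semialgebraic set of
codimension at least three. As \(\dim\cC=2\), its projection to the space of
fields has positive codimension, and so has the Zariski closure of this
projection \cite[Section 2.8]{BCR}.
\end{proof}

\subsection{Selection and smooth subsolutions}

We call \emph{critical element} an equilibrium or a periodic orbit
\(\Lambda\subset K\), and denote by \(\ov\ell_\Lambda\) the mean of \(\ell\) on
it.

\begin{theorem}\label{thm:AM}
Let \(d=3\).
\begin{enumerate}
\item For every \(\ell\in C(K)\), one has \(c=\min_\Lambda\ov\ell_\Lambda\), and
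\(\wt{\mathcal M}_s\) is the union of the critical elements with
\(\ov\ell_\Lambda=c\). At most eight of them are periodic, and these are
abnormal.
\item If the equilibria in \(K\) are simple and \(\ell\) is \(C^\infty\) near
\(K\), there is a \(C^\infty\) critical subsolution whose contact set is
\(\wt{\mathcal M}_s\). In particular \(\wt{\mathcal A}_s=\wt{\mathcal M}_s\).
\end{enumerate}
\end{theorem}

\begin{proof}
(i) An invariant measure is carried by recurrent points. For a flow on an open
subset of the sphere these are equilibria or periodic points, by the
Poincar\'e--Bendixson theory \cite[Chapter 1]{DLA06}. By Theorems
\ref{thm:cubic} and \ref{thm:count}, every invariant probability measure is
therefore a convex combination of a measure on the compact set of equilibria and
of the invariant measures of at most eight abnormal orbits. The assertion
follows.

(ii) There are finitely many critical elements, and all are hyperbolic.

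\emph{Limit sets.} By the Poincar\'e--Bendixson theorem, the \(\omega\)-limit
set of a point of \(K\) is a critical element, or else consists of equilibria
and of nonconstant orbits joining them. In the latter case each of these
equilibria is a saddle, and the limit set contains one of its unstable
separatrices. Following such separatrices produces a cycle, which Proposition
\ref{prop:nocycle} excludes. The same holds for \(\alpha\)-limit sets. A cyclic
chain of orbits joining critical elements can only involve saddles, since the
other elements are attracting or repelling, so it is excluded as well. Hence the
critical elements can be numbered \(\Lambda_1,\dots,\Lambda_N\) in such a way
that every other orbit of \(K\) goes from some \(\Lambda_i\) to some
\(\Lambda_j\) with \(j<i\).

\emph{A Lyapunov function.} We use the following classical property of such a
Morse decomposition \cite[Chapter II]{Conley}, \cite[Chapter III]{Ryb}: each
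\(w\in K\setminus\bigcup\Lambda_i\) lies outside
\(\mathsf A\cup\mathsf A^*\) for some attractor--repeller pair of the flow on
\(K\). Here \(\mathsf A\) and \(\mathsf A^*\) are disjoint compact invariant
sets, and the orbit of \(w\) goes from \(\mathsf A^*\) to \(\mathsf A\).
Moreover, for all neighbourhoods \(U\) of \(\mathsf A\) and \(U^*\) of
\(\mathsf A^*\), one has \(\Phi_\tau(K\setminus U^*)\subset U\) for large
\(\tau\).

Choose a smooth \(\varphi:\Sph^2\to[0,1]\) equal to \(0\) on such a \(U\) and to
\(1\) on such a \(U^*\). The function
\(\Theta_w=\int_{-T}^T\varphi\circ\Phi_\tau\dd\tau\) is smooth near \(K\), and
\[
d\Theta_w(\hX)=\varphi\circ\Phi_T-\varphi\circ\Phi_{-T}.
\]
For \(T\) large, every point of \(K\) has its image under \(\Phi_{-T}\) in
\(U^*\) or its image under \(\Phi_T\) in \(U\), and \(w\) has both properties.
So \(d\Theta_w(\hX)\) is nonpositive on \(K\) and equals \(-1\) at \(w\). Given
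a compact set \(K_0\subset K\setminus\bigcup\Lambda_i\), a finite sum of such
functions, cut off away from \(K\), gives \(\Theta\in C^\infty(\Sph^2)\) with
\(d\Theta(\hX)\le0\) on \(K\) and \(d\Theta(\hX)<0\) on \(K_0\).

\emph{Local subsolutions.} Near each \(\Lambda_i\) we construct a smooth
\(\chi_i\) such that
\begin{equation}\label{eq:local}
\ell-\ov\ell_{\Lambda_i}-d\chi_i(\hX)\ge0,\quad
\text{with equality exactly on }\Lambda_i .
\end{equation}
At an equilibrium, take coordinates \(y\) with \(\hX=\mathsf Ly+O(|y|^2)\). Since
\(\mathsf L\) is hyperbolic, there are a linear form \(\chi^1\) with
\(\chi^1\circ\mathsf L=d\ell(0)\) and a quadratic form \(\chi^2\) with
\(d\chi^2_y(\mathsf Ly)\le-|y|^2\). Then \(\chi_i=\chi^1+M\chi^2\) works for
\(M\) large.

Near a periodic orbit, take coordinates \((t,y)\), with \(t\) periodic, in which
\[
\hX=(1+O(y))\,\partial_t+(\nu y+O(y^2))\,\partial_y,\qquad \nu\in\R\setminus\{0\}.
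\]
Let \(\chi^0(t)\) be a primitive of \(\ell(t,0)-\ov\ell_{\Lambda_i}\); it is
periodic. Then \(\ell-\ov\ell_{\Lambda_i}-d\chi^0(\hX)=a(t)y+O(y^2)\) with \(a\)
periodic. Since \(\nu\ne0\), the equation \(\partial_t\chi^1+\nu\chi^1=a\) has a
periodic solution. Then \(\chi_i=\chi^0+\chi^1y-M\nu y^2\) works for \(M\) large.

\emph{Gluing.} Choose \(\chi_0\in C^\infty(\Sph^2)\) equal to \(\chi_i\) on an
open neighbourhood \(U_i\) of \(\Lambda_i\) where \eqref{eq:local} holds. Take
\(\Theta\) as above for \(K_0=K\setminus\bigcup U_i\), and put
\(\chi=\chi_0+M'\Theta\). For \(M'\) large, \(\ell-c-d\chi(\hX)\) is positive on
\(K_0\). On \(K\cap U_i\) it is at least \(\ov\ell_{\Lambda_i}-c\), with strict
inequality off \(\Lambda_i\). So \(\chi\) is a critical subsolution whose
contact set is contained in \(\wt{\mathcal M}_s\). Every contact set contains
\(\wt{\mathcal A}_s\supset\wt{\mathcal M}_s\), and the three sets coincide.
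\end{proof}

\subsection{Comparison with admissible trajectories}

Let \(d\ge3\), and write \(u=|v|^d\bar u\) with \(|\bar u|\le\eta\). In the time
\(\dd\tau=|v|^n\dd t\), the direction \(w=v/|v|\) obeys a control system on
\(\Sph^2\), and
\[
\frac{d}{d\tau}\log|v|=\langle H(w)+\bar u\,b,w\rangle .
\]
The mean of this quantity along a closed trajectory of the spherical system is
its \emph{mean radial exponent}. A periodic abnormal component \(\Gamma\) with
\(\max_\Gamma|u_s|\le\eta\) is such a trajectory, with exponent
\(\ov\rho_\Gamma\). We call it \emph{locally optimal} if it has a neighbourhood
containing no closed admissible trajectory of smaller exponent. This holds in
particular if the occupation measure of \(\Gamma\) is optimal for the ergodic
control problem of \cite[Section 6]{BM}.

\begin{theorem}\label{thm:full}
Let \(\eta>0\). A contractible, locally optimal periodic abnormal component has
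\(\ov\rho_\Gamma=0\). For \(d=3\), no periodic abnormal component is locally
optimal.
\end{theorem}

\begin{proof}
The second assertion follows from the first and from Theorem \ref{thm:cubic}.
In this proof primes denote derivatives with respect to \(\tau\). With
\(m=(1+\zeta^2)^{-n/2}\), the system reads
\[
\theta'=mg,\qquad \zeta'=j_0(\theta,\zeta)+\bar u\sqrt{1+\zeta^2},\qquad
\varrho'=mf,
\]
for a smooth function \(j_0\). The exponent of a closed trajectory in \(\cC\) is
the mean of \(mf\).

Assume that \(\Gamma\) is contractible and locally optimal, and that
\(\ov\rho_\Gamma\ne0\). Then \(\Gamma\) minimizes
\(\int_0^T(mf-\ov\rho_\Gamma)\dd\tau\), with \(T\) free, among the trajectories
in an open neighbourhood of \(\Gamma\) which start and end at a given point of
\(\Gamma\). The maximum principle \cite[Chapter 12]{AS04} provides
\(\xi_0\in\{0,1\}\) and a continuous covector \(\xi=(\xi_1,\xi_2)\) on
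\([0,T_\Gamma]\), with \((\xi_0,\xi)\) nowhere zero, such that
\[
\xi_1\theta'+\xi_2\zeta'=\xi_0(mf-\ov\rho_\Gamma),\qquad
\bar u=\eta\sgn\xi_2\quad\text{wherever }\xi_2\ne0 .
\]
These relations hold at all times, because the control \(\bar u=u_s\) is
continuous.

We claim that \(\xi_2\) takes both signs. If \(\xi_0=1\), then
\(\xi_2\zeta'=-\ov\rho_\Gamma\ne0\) at the two turning points, where \(\zeta'\)
has opposite signs by Lemma \ref{lem:turning}. If \(\xi_0=0\), then
\(\xi=\nu\,(\zeta',-\theta')\) with \(\nu\) continuous and nowhere zero, and
\(\theta'\) takes both signs on a contractible orbit. This proves the claim.

It follows that \(u_s=\eta\) on one time interval and \(u_s=-\eta\) on another.
This is impossible, since \(u_s\) is an analytic function of \(\tau\) along
\(\Gamma\).
\end{proof}

% =================================================================
\section{Examples}\label{sec:examples}
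% =================================================================

\subsection{Eight periodic orbits for a cubic drift}

We call a zero \(w\in\cC\) of \(h\) \emph{solitary} if it is a nondegenerate
local extremum of \(S\). Since \(D''\) is homogeneous and vanishes at \(w\), this
can equally be tested in an affine chart. At a zero of \(h\) one has
\(S_{\zeta\zeta}=D\). So \(D\ne0\) and \(h_z\ne0\) at a solitary zero.

\begin{lemma}\label{lem:open}
Let \(w_1,\dots,w_N\) be distinct solitary zeros of \(h\), no two antipodal, with
\(E(w_i)\ne0\). Let \(h^1\) be a pair of forms of degree \(d\) such that
\(h_z\wedge h^1\) and \(D\) have opposite signs at each \(w_i\). For small
\(\varepsilon>0\), every field whose first two components are sufficiently close
to \(h+\varepsilon h^1\) has a contractible periodic abnormal component near each
of the \(2N\) points \(\pm w_i\).
\end{lemma}

\begin{proof}
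Suppose that \(D(w_i)>0\); the other case is symmetric. Choose a small closed
disc centred at \(w_i\) on which \(DE\ne0\) and the Hessian of \(S\) is positive
definite. Then \(S>0\) on its boundary. These properties persist under small
perturbations. For \(h+\varepsilon h^1\), the value of \(D''\) at \(w_i\) is
\(\varepsilon\,h_z\wedge h^1+O(\varepsilon^2)<0\). The zero set of the perturbed
function \(S\) in the disc is thus a regular convex Jordan curve on which
\(DE\ne0\), and Theorem \ref{thm:multiplier} applies. All the conditions used
are open. The antipodal map gives the other \(N\) components.
\end{proof}

\begin{proposition}\label{prop:eight}
For small \(\varepsilon>0\), the field
\[
H_\varepsilon=\begin{pmatrix}
(z+y)(z^2-x^2)+\varepsilon x^2z\\
(z+y)(z+2y)^2-y(z^2-x^2)\\
0
\end{pmatrix}
\]
and all sufficiently close cubic fields give rise to exactly eight periodic
orbits of \(\hX\). Four are attracting and four are repelling.
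\end{proposition}

\begin{proof}
Take \(\varepsilon=0\) and work in the chart \(x=1\). Then
\[
D''=3yz^4+16y^2z^3+20y^3z^2+8y^4z+2z^3+10yz^2+10y^2z+4y^3-y .
\]
Both \(h\) and the gradient of \(D''\) vanish at the four points of the following
table, in which \(h^1=(x^2z,0)\).
\[
\begin{array}{c|c|c|c|c|c}
(y,z)&h_z&(D''_{yy},D''_{yz},D''_{zz})&D&E&h_z\wedge h^1\\ \hline
(-1,1)&(0,3)&(4,4,12)&12&3&-3\\
(1,-1)&(0,3)&(-4,-4,-12)&-12&3&3\\
(-1/2,1)&(1,1)&(4,0,3)&3&3/2&-1\\
(1/2,-1)&(1,1)&(-4,0,-3)&-3&1/2&1
\end{array}
\]
The four Hessians are definite, and Lemma \ref{lem:open} gives eight periodic
abnormal components. By Theorems \ref{thm:cubic} and \ref{thm:count} there is no
other periodic orbit. Stability is read from the sign of the even polynomial
\(DE\).
\end{proof}

\subsection{Sharpness in higher degree}

\begin{proposition}\label{prop:sharp}
For every \(d\ge4\) there is a field with \(2\lfloor d^2/2\rfloor\) contractible
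periodic abnormal components. For every odd \(d\ge5\) there is a field with
\(2(d-3)\) encircling ones.
\end{proposition}

\begin{proof}
Let \(m=\lfloor d/2\rfloor\ge2\).

\emph{An arrangement of curves.} Choose angles \(\phi_1,\dots,\phi_m\), distinct
modulo \(2\pi\), and consider the quadratic forms
\[
C_j=z^2-|q|^2\bigl(2+\cos(2\theta-\phi_j)\bigr),\qquad 1\le j\le m .
\]
We work in the half-cylinder \(\zeta>0\), which contains no antipodal pair. Any
two of the curves \(C_j=0\) meet there transversally in four points. No three
have a common point, since the cosine takes each value at most twice.

If \(d\) is odd, add \(C_0=z-\nu x\) with \(\nu>\sqrt3\). The restriction of
\(C_j\) to \(C_0=0\) is an indefinite quadratic form in \(q\). So \(C_0=0\) meets
each \(C_j=0\) transversally in two points of the half-cylinder, and \(x>0\) at
these points. We choose \(\nu\) so that no triple point appears. All the
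intersection points of two curves are called \emph{crossings}.

Finally, choose pairwise nonproportional linear forms \(L_1(q),\dots,L_m(q)\)
which vanish at no crossing. The equations \(L_j=C_j=0\) define two \emph{marked
points} on the \(j\)-th curve, lying on no other curve. The number of crossings
and marked points is \(4\binom m2+2m=2m^2\) for \(d\) even, and \(2m^2+2m\) for
\(d\) odd. In both cases it equals \(\lfloor d^2/2\rfloor\).

\emph{Solitary zeros.} Let \(P\) be the product of all the \(C_j\), let
\(\Pi_j=P/C_j\), and put
\[
Q=\sum_{j=1}^mL_j^2\,\Pi_j+\delta x\,\Pi_0,
\]
where \(\delta>0\) and the last term is omitted for \(d\) even. Then \(h=(P,Q)\)
has degree \(d\) and vanishes at all crossings and marked points. From
\(D''=-P^2\partial_z(Q/P)\) we get
\[
D''=2z\sum_{j=1}^mL_j^2\,\Pi_j^2+\delta x\,\Pi_0^2 .
\]
At a crossing of \(C_i=0\) and \(C_j=0\), the lowest order part of \(D''\) is a
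combination of \((dC_i)^2\) and \((dC_j)^2\) with positive coefficients. At a
marked point on \(C_j=0\), it is a combination of \((dL_j)^2\) and \((dC_j)^2\).
The first coefficient is positive, and so is the second for small \(\delta\),
because \(m\ge2\) and \(L_i\ne0\) there for \(i\ne j\). In both cases the two
differentials are independent. All these zeros are therefore solitary.

Composing \(h\) with a rotation of the plane changes neither \(D\) nor \(D''\).
Since \(h_z\ne0\) and \(q\ne0\) at our points, a suitable rotation makes \(E\)
nonzero at all of them.

\emph{Interpolation.} To apply Lemma \ref{lem:open}, it suffices to show that a
form of degree \(d\) can take arbitrary values at these points. Given a crossing
\(w\) of \(C_i=0\) and \(C_j=0\), choose a product \(G\) of
\(\deg C_i+\deg C_j\ge3\) linear forms which is nonzero at \(w\) and vanishes at
the at most three other crossings of these two curves. Then \(GP/(C_iC_j)\) is
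nonzero at \(w\) and zero at every other crossing. Given a marked point \(w\) on
\(C_j=0\), choose a quadratic form \(G\) which vanishes at the other marked point
of this curve but not at \(w\). Then \(G\Pi_j\) is nonzero at \(w\) and zero at
all other crossings and marked points. The evaluation matrix of these forms is
triangular and invertible. This proves the first assertion.

\emph{Encircling components.} For \(d=2m+1\), take
\[
g=\prod_{j=1}^{m-1}(\zeta^2-j),\qquad
f=g\cdot\Bigl(\zeta^2+\varepsilon\sum_{j=1}^{m-1}\frac1{\zeta^2-j}\Bigr).
\]
These are even polynomials of degree at most \(d-1\), so they define a polynomial
\(h\) of degree \(d\). For small \(\varepsilon>0\), the function
\(S=g^2(f/g)_\zeta\) has \(4(m-1)=2(d-3)\) simple real roots with
\(\zeta^2=j\pm\sqrt\varepsilon+o(\sqrt\varepsilon)\). They are close to simple
roots of \(g\), so \(E\ne0\) there, and \(Dg=ES_\zeta\ne0\). By Theorem
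\ref{thm:multiplier}, each of them defines an encircling periodic abnormal
component.
\end{proof}

\subsection{The role of the hypotheses}

\begin{example}[A normal periodic orbit in degree four]\label{ex:four}
Let \(h=(z^3-3z|q|^2)\,q+z|q|^2q^\perp\), so that \(f=\zeta^3-3\zeta\) and
\(g=\zeta\). On the circle \(\zeta=1\) we have \(D=6\), \(S=2\) and
\(f_\zeta=0\), hence \(V=6\,\partial_\theta\). This circle is a periodic orbit of
\(\hX\) disjoint from \(\Sigma_S\).
\end{example}

\begin{example}[Neutral and optimal components in degree five]\label{ex:five}
For \(a\in\R\), let
\[
H=(z^2-|q|^2)^2\,v+|v|^4\,(a\,v+b\times v).
\]
Then \(g=(1+\zeta^2)^2\) and \(f=ag+(\zeta^2-1)^2\). On the circle
\(\Gamma=\{\zeta=1\}\) we have \(S=0\), \(E=8\) and \(D=64\), and \(\Gamma\) is a
periodic abnormal component. The field \(H\) is tangent to the cone over
\(\Gamma\) and \(b\) is transverse to it, so \(u_s=0\) on \(\Gamma\) and
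\(\ov\rho_\Gamma=a\). For \(a=0\) the multiplier equals one.

Let \(\eta\le1\). Along an admissible trajectory off the axis,
\(d\varrho/d\tau=f/g\ge a\) and \(\log|v|\ge\varrho\). On the axis, which is
invariant, \(d\log|v|/d\tau\ge1+a-\eta\ge a\). Every admissible trajectory
therefore satisfies \(\liminf_{\tau\to\infty}\tau^{-1}\log|v|\ge a\), and
\(\Gamma\) is globally optimal, whatever the value of \(a\).
\end{example}

\begin{example}[A cubic field without critical subsolution]\label{ex:loop}
Let \(H=(y^3-xy^2-xz^2,\;x^2z,\;0)\). In the chart \(x=1\),
\[
D''=y^2-y^3-z^2,\qquad D=-2,\qquad E=1+2yz .
\]
Let \(K\) be the loop \(z^2=y^2(1-y)\), \(0\le y\le1\). On it \(|z|<1/2\), so
\(E>0\). By \eqref{eq:onSigma}, \(K\) consists of an equilibrium at the node
\(y=z=0\) and one homoclinic orbit. At the node \(h=0\), hence \(\rho=0\), and
the critical value of the cost \(\rho\) on \(K\) is \(0\). The computations in
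the proofs of Theorems \ref{thm:multiplier} and \ref{thm:cubic} apply to this
loop, whose rightmost point is regular. As \(DE<0\), they give
\(\int_\R\rho\dd\tau=I(K)<0\) along the homoclinic orbit. A critical subsolution
would give \(0=\int_\R d\chi(\hX)\dd\tau\le\int_\R\rho\dd\tau\). So the
obstruction of \cite[Proposition 4.8]{BM} does occur for a cubic drift, and the
hypothesis on the equilibria in Theorem \ref{thm:AM}(ii) cannot be omitted.
\end{example}

% =================================================================
\section{Perspectives}\label{sec:perspectives}
% =================================================================

Three questions are not settled here. First, for \(d\ge5\) the maximal total
number of periodic abnormal components lies between \(2\lfloor d^2/2\rfloor\)
and \(2\lfloor d^2/2\rfloor+2(d-3)\); we do not know how many encircling
components can coexist with a maximal family of contractible ones. Second,
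periodic abnormal components are always hyperbolic in degree three and need not
be in degree five, and degree four remains open. Third, we have said nothing
about periodic orbits of the polynomial field \(Y_s\) which avoid \(\Sigma_S\)
and meet \(\{D=0\}\). These are not orbits of \(\hX\), and the injectivity given
by Lemma \ref{lem:injective} is not available along them.

% =================================================================

\end{document}
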